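\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\OK}{\mathcal O\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\ee}{\mathrm e}

\title[An elementary error bound for ARMA estimation]
{Nuclear norm estimation of one dimensional ARMA models:
an elementary proof and a correction of the error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chr\'etien, Wei and Al-sarray stated an error bound for a nuclear norm
subspace estimator of Gaussian ARMA models, using the small ball method and
the Gaussian width of a descent cone. Without further hypotheses their
statement is false, already for AR(1) processes. We prove it, with the original
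constants and probability, for every stationary invertible model once the
window is long enough, at every sample size and all but exponentially small
confidence levels. The proof consists of the triangle inequality and one scalar
Gaussian integral. Neither restriction can be removed, and the constant in the
first is optimal up to a factor of seven. A second short argument covers all
windows and confidence levels, after correcting one exponent and allowing an
exponentially small loss of probability.
\end{abstract}

\maketitle

{\bf Keywords:} ARMA models, Subspace methods, Nuclear norm, Hankel matrices,
Finite sample bounds.

\section{Introduction}

A Gaussian ARMA process is a solution of
\[
x_k=\sum_{i=1}^p a_ix_{k-i}+\sum_{j=1}^q b_je_{k-j}+e_k,
\]
where the $e_k$ are independent centered Gaussian variables of variance
$\sigma^2>0$. Subspace methods \cite{Bauer} estimate such a model by regressing
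$t$ future values on $t$ past values. The rank of the regression matrix is at
most the dimension of the state, which suggests the use of a nuclear norm
penalty \cite{Fazel}.

Chr\'etien, Wei and Al-sarray \cite[Theorem 4.1]{CWA} stated a finite sample
bound for the resulting estimator. Their argument follows Tropp \cite{Tropp}.
It uses Mendelson's small ball method, symmetrization, conic duality, the
subdifferential of the nuclear norm and Gordon's theorem. We know of no other
proof, and of no earlier correction. The closest results concern other
estimators. Negahban and Wainwright \cite{NW} treat nuclear norm penalized vector
autoregression, and Tsiamis and Pappas \cite{TP} obtain convergence rates for the
unpenalized subspace method. Both rely on lower bounds for an empirical
covariance matrix, a question also studied by Basu and Michailidis \cite{BM} and
by Ziemann \cite{Ziemann}.

The purpose of this note is to give a much shorter proof, based on the following
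observation. The hypothesis of \cite{CWA} requires the radius of the constraint
to dominate the noise. This forces the announced error bound to be at least of
order $\sqrt t$. On the other hand, the error is at most twice the nuclear norm
of the true matrix, which stays bounded as $t$ grows. For long windows, no
information on the design matrix is therefore needed.

We do not prove the statement of \cite{CWA} in its printed generality, because
it is false. Theorem \ref{main} gives the corrected statement, and Proposition
\ref{counter} shows that the corrections are needed. The proof of the theorem
uses neither that proposition nor any result of \cite{CWA}.

\section{The subspace method}

\subsection{The state space model}
As in \cite{CWA}, we work with the representation
\[
s_{k+1}=As_k+Ke_k,\qquad x_k=Bs_k+e_k,
\]
with $s_0$ independent of $(e_k)_{k\ge0}$, and we set $\bar A=A-KB$. By the
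\emph{model} we mean $(A,B,K,\sigma)$. The process is taken to be stationary
and invertible: $A$ and $\bar A$ have spectral radius less than one, and $s_0$
has the stationary law. These conditions are implicit in
\cite[Sections 3.1 and 6.3.1]{CWA}.

Let $\Sigma$ be the covariance matrix of $(x_0,\ldots,x_{t-1})$. It is positive
definite, since each $x_k$ contains a new innovation $e_k$.

\subsection{Prediction with Hankel matrices}
The observations are $x_0,\ldots,x_T$, and $n=T-2t+2$ is at least $2$.
For $0\le i<t$ and $0\le j<n$, define the past, future and noise matrices by
\[
X_{ij}=x_{i+j},\qquad Y_{ij}=x_{t+i+j},\qquad E_{ij}=e_{t+i+j}.
\]
Let $\mathcal O$ have rows $B,BA,\ldots,BA^{t-1}$, let
$\mathcal K=[\bar A^{t-1}K,\ldots,\bar AK,K]$, and let $\mathcal N$ be the lower
triangular Toeplitz matrix with first column $(1,BK,\ldots,BA^{t-2}K)^\top$.
Iterating the state equations gives
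\begin{equation}\label{reg}
Y=\OK X+W,\qquad W=\mathcal O\bar A^t[s_0,\ldots,s_{n-1}]+\mathcal NE.
\end{equation}
The residual $W$ of this regression is denoted by
$\mathcal O\bar{\mathcal A}s_0+\mathcal NE$ in \cite{CWA}.

\section{The estimation problem}

\subsection{Estimating $\OK$}
Write $\|\cdot\|_*$ for the nuclear norm. The estimator $\hat L$ is any
solution of
\begin{equation}\label{prog}
\min_{L\in\mathbb R^{t\times t}}\|L\|_*
\quad\text{subject to}\quad \|Y-LX\|_F\le\eta .
\end{equation}
The deterministic radius $\eta$ is assumed to satisfy, for some $\nu>0$,
\begin{equation}\label{hyp}
\bP(\|W\|_F\ge\eta)\le \ee^{-\nu^2/2}.
\end{equation}
The norm in this hypothesis has no subscript in \cite{CWA}. We read it as the
Frobenius norm, since its role there is to make $\OK$ feasible for \eqref{prog}.

\subsection{The bound of Chr\'etien, Wei and Al-sarray}
For $\beta,\xi>0$, set
\[
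\Lambda_\beta(\xi)=\xi\sqrt{t(n-1)}\,\bigl(1-C\beta\xi\sqrt t\bigr)-\rho-\nu\xi,
\qquad
C=\frac4{\sqrt\pi}\Bigl(\frac \ee2\Bigr)^{1/4}=2.436\ldots,
\]
where, for an absolute constant $c>0$ whose value will not matter,
\[
\rho=2\sqrt2\,\sqrt{\frac t{n-1}}
\sqrt{\frac{\sigma_{\max}(\Sigma)}{\sigma_{\min}(\Sigma)}}
\sqrt{\bigl(2ct+1+c\sqrt t\bigr)\sqrt t\,
\frac{\operatorname{rank}(\OK)}{c\sqrt{\sigma_{\min}(\Sigma)}}+2t}.
\]
Let $\cE_\beta$ be the event that \eqref{prog} has a solution and that every
solution satisfies
\[
\|\OK-\hat L\|_F\le\frac{2\eta}{\Lambda_\beta(\xi)}
\qquad\text{for all $\xi>0$ such that }\Lambda_\beta(\xi)>0 .
\]
Two values of $\beta$ are of interest:
\[
\beta_+=\sigma_{\max}(\Sigma^{1/2}),\qquad
\beta_-=\sigma_{\max}(\Sigma^{-1/2}).
\]
Theorem 4.1 of \cite{CWA} asserts that \eqref{hyp} implies
$\bP(\cE_{\beta_+})\ge1-\ee^{-\nu^2/2}$. The value $\beta_-$ may have been
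intended. It gives the leading term the right scaling in $\sigma$, and the
normalization $\|\tilde D\Sigma^{-1/2}\|_F=1$ of \cite[Section 6.1]{CWA} appears
with the opposite exponent in \cite[Section 4.4]{CWA}. We treat both values.

\section{Main results}

\begin{theo}\label{main}
Assume \eqref{hyp}.
\begin{enumerate}
\item[(i)] Let $\beta>0$ and suppose that
\begin{align}
\|\OK\|_*&\le3\beta\sigma\sqrt t,\label{window}\\
1-\ee^{-\nu^2/2}&\ge2^{-n}.\label{level}
\end{align}
Then
\[
\bP(\cE_\beta)\ge1-\ee^{-\nu^2/2}.
\]
Condition \eqref{window} holds for both $\beta_+$ and $\beta_-$ whenever
$t\ge t_0$, where $t_0$ depends only on the model and is given in \eqref{t0}.
\item[(ii)] There is $\gamma>0$, depending only on the model, such that for
all $t$, $T$ and $\nu$,
\[
\bP(\cE_{\beta_-})\ge1-\ee^{-\nu^2/2}-2\ee^{-\gamma n}.
\]
The same bound holds for $\cE_{\beta_+}$ if
$\sigma_{\min}(\Sigma)\,\sigma_{\max}(\Sigma)\ge1$.
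\end{enumerate}
\end{theo}

With $\beta=\beta_+$, the conclusion of (i) is exactly that of \cite{CWA}.
Condition \eqref{level} only excludes confidence levels below $2^{-n}$, and it
is automatic for $\nu\ge0.8$. Part (i) follows from Lemmas \ref{deter} and
\ref{noise} below. Lemma \ref{design} is needed only for short windows in (ii).
The pieces are put together in Section \ref{pf}.

\subsection{A deterministic inequality}
Write $\sigma_{\min}(X)=\min_{\|v\|_2=1}\|X^\top v\|_2$.

\begin{lemm}\label{deter}
If $\|W\|_F\le\eta$, then \eqref{prog} has a solution, and every solution
satisfies
\[
\|\OK-\hat L\|_F\le2\|\OK\|_*
\qquad\text{and}\qquad
\sigma_{\min}(X)\,\|\OK-\hat L\|_F\le2\eta .
\]
\end{lemm}

\begin{proof}
The feasible set is closed and contains $\OK$. So a solution exists, and
$\|\hat L\|_*\le\|\OK\|_*$. The first bound follows from the triangle inequality
and $\|\cdot\|_F\le\|\cdot\|_*$. Since both matrices are feasible,
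$\|(\OK-\hat L)X\|_F\le2\eta$. Applying the definition of $\sigma_{\min}(X)$ to
each row of $\OK-\hat L$ gives the second bound.
\end{proof}

The second bound is the standard argument of \cite[Proposition 2.6]{Tropp},
with the descent cone replaced by the whole space. The same reduction is made
for multivariate regression in \cite{NW}.

\subsection{A lower bound on $\eta$}
The next proof is a scalar case of the successive conditioning used by Ziemann
\cite[Theorem 3.1 and Lemma 5.2]{Ziemann}. Here it is applied to the residual
rather than to the design.

\begin{lemm}\label{noise}
Under \eqref{hyp} and \eqref{level}, we have $\eta>\sigma\sqrt{tn/10}$.
\end{lemm}

\begin{proof}
For a standard Gaussian variable $g$ and any real $b$,
\[
\bE\,\ee^{-4(g+b)^2}=\tfrac13\,\ee^{-4b^2/9}\le\tfrac13 .
\]
By \eqref{reg}, $W_{ij}$ is the sum of $e_{t+i+j}$ and a function of
$s_0,e_0,\ldots,e_{t+i+j-1}$. Fix a row $i$ and integrate out $e_{t+i+j}$ for
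$j=n-1,\ldots,0$ in turn, using the above bound each time. This gives
\[
\bE\exp\Bigl(-\frac4{\sigma^2}\sum_{j=0}^{n-1}W_{ij}^2\Bigr)\le3^{-n}.
\]
Averaging over the $t$ rows and using the convexity of the exponential, we get
$\bE\exp\bigl(-4\|W\|_F^2/(t\sigma^2)\bigr)\le3^{-n}$. By Markov's inequality
and $\ee^{2/5}<3/2$,
\[
\bP\Bigl(\|W\|_F\le\sigma\sqrt{tn/10}\Bigr)
\le\Bigl(\frac{\ee^{2/5}}3\Bigr)^n<2^{-n}.
\]
But \eqref{hyp} and \eqref{level} give $\bP(\|W\|_F<\eta)\ge2^{-n}$, and the
claim follows.
\end{proof}

\subsection{A lower bound on $\sigma_{\min}(X)$}
Let $f$ be the spectral density of $(x_k)$, which is bounded, and set
\[
M=2\pi\max f,\qquad \mu=\sigma_{\min}(\Sigma)=\beta_-^{-2},\qquad
\kappa_t=M/\mu .
\]
For every finite real sequence $v$, Parseval's identity gives the classical bound
\begin{equation}\label{spec}
\operatorname{Var}\Bigl(\sum_kv_kx_k\Bigr)
=\int_{-\pi}^\pi\Bigl|\sum_kv_k\ee^{\mathrm ik\omega}\Bigr|^2f(\omega)\,d\omega
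\le M\|v\|_2^2 .
\end{equation}
In particular $\kappa_t\ge1$.

\begin{lemm}\label{design}
For every $u>0$, with probability at least $1-\ee^{-u^2/2}$,
\[
\sigma_{\min}(X)\ge\sqrt\mu\,\bigl(\sqrt n-\sqrt2\,t\kappa_t-u\sqrt{t\kappa_t}\bigr).
\]
\end{lemm}

The short proof is in Section \ref{pfdesign}.

\subsection{Proof of Theorem \ref{main}}\label{pf}
Since $y(1-y)\le1/4$ for all real $y$, we have
$\Lambda_\beta(\xi)\le\sqrt n/(4C\beta)$ for every $\xi>0$. As $8C>19$, the event
$\cE_\beta$ occurs as soon as solutions exist and all satisfy
\begin{equation}\label{goal}
\|\OK-\hat L\|_F\le\frac{19\,\beta\eta}{\sqrt n}.
\end{equation}

\subsubsection{Proof of (i)}
The event $\{\|W\|_F\le\eta\}$ has probability at least $1-\ee^{-\nu^2/2}$. On
this event, Lemma \ref{deter}, condition \eqref{window} and Lemma \ref{noise}
give
\[
\|\OK-\hat L\|_F\le2\|\OK\|_*\le6\beta\sigma\sqrt t
\le\frac{6\sqrt{10}\,\beta\eta}{\sqrt n}.
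\]
This implies \eqref{goal}, because $6\sqrt{10}<19$.

It remains to find $t_0$. For every $t$,
\[
\|\OK\|_*^2\le\|\mathcal O\|_F^2\,\|\mathcal K\|_F^2
\le R^2:=\sum_{j\ge0}\|BA^j\|_2^2\ \sum_{j\ge0}\|\bar A^jK\|_2^2<\infty .
\]
The diagonal entries of $\Sigma$ equal $\tau=\operatorname{Var}(x_0)$, so
$\beta_+^2\ge\tau$ and $\beta_-^2\ge1/\tau$. Hence \eqref{window} holds for both
values when
\begin{equation}\label{t0}
t\ge t_0:=\frac{R^2\max(\tau,1/\tau)}{9\sigma^2}.
\end{equation}

\subsubsection{Proof of (ii)}
Let $\gamma$ be the smallest of $\log2$ and the finitely many numbers
$1/(18t^2\kappa_t^2)$ with $1\le t<t_0$.

Suppose that $t\ge t_0$. If \eqref{level} holds, apply (i). If it fails, the
announced probability is negative and there is nothing to prove.

Suppose that $t<t_0$, and put $u=\sqrt n/(3t\kappa_t)$, so that
$\ee^{-u^2/2}\le\ee^{-\gamma n}$. If $u<1$, the announced probability is again
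negative, since $2\ee^{-1/2}>1$. If $u\ge1$, then
\[
\sqrt2\,t\kappa_t+u\sqrt{t\kappa_t}\le(\sqrt2+1)\,ut\kappa_t\le\tfrac89\sqrt n .
\]
By Lemma \ref{design}, $\sigma_{\min}(X)\ge\sqrt n/(9\beta_-)$ with probability
at least $1-\ee^{-\gamma n}$. When this holds together with $\|W\|_F\le\eta$, the
second bound of Lemma \ref{deter} gives \eqref{goal} with $\beta=\beta_-$. A
union bound concludes.

Finally, $\sigma_{\min}(\Sigma)\sigma_{\max}(\Sigma)\ge1$ means that
$\beta_-\le\beta_+$, and then $\cE_{\beta_-}\subset\cE_{\beta_+}$. \qed

\section{Conclusion}

For long windows, the bound of \cite{CWA} follows from the feasibility of $\OK$
and a lower bound on the noise. For short windows, its corrected form follows
from an estimate of an ordinary singular value. The proof also shows a limitation
of the bound itself. Under \eqref{hyp} and \eqref{level}, a positive value of
$2\eta/\Lambda_\beta(\xi)$ is at least $6\beta\sigma\sqrt t$, whatever the sample
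size. The bound therefore does not yield consistency of $\hat L$, for which one
would need to control the correlation between $W$ and $X$, as is done in
\cite{NW,TP}.

\section{Appendix: Technical results and counterexamples}

\subsection{Proof of Lemma \ref{design}}\label{pfdesign}
We bound the mean and then apply concentration, as is usual for Gaussian matrices
\cite{DS}. Dependence is handled through \eqref{spec}, as in \cite{BM}. We use
the Gaussian concentration inequality \cite[Section 5.4]{BLM}: if $g$ is a
standard Gaussian vector and $F$ is $\ell$-Lipschitz for the Euclidean norm, then
$\bP(F(g)\le\bE F(g)-\ell u)\le\ee^{-u^2/2}$ for all $u>0$.

\subsubsection{First step}
By \eqref{spec}, the covariance matrix $\Gamma$ of $(x_0,\ldots,x_{T-t})$ has
operator norm at most $M$. The cross-covariance $\Gamma^{ij}$ of rows $i$ and $j$
of $X$ is an $n\times n$ submatrix of $\Gamma$, so it obeys the same bound. The
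formula for Gaussian fourth moments gives
\[
\operatorname{Var}\bigl((XX^\top)_{ij}\bigr)
=\operatorname{tr}(\Gamma^{ii}\Gamma^{jj})+\operatorname{tr}(\Gamma^{ij}\Gamma^{ij})
\le2nM^2 .
\]
Since $\bE XX^\top=n\Sigma$, the variable $Z=\|XX^\top-n\Sigma\|_F$ satisfies
$\bE Z\le\sqrt{2n}\,tM$. Moreover $n\mu-\sigma_{\min}(X)^2\le Z$. Dividing by
$\sqrt{n\mu}+\sigma_{\min}(X)$ shows that
$\sqrt{n\mu}-\sigma_{\min}(X)\le Z/\sqrt{n\mu}$. Therefore
\[
\bE\,\sigma_{\min}(X)\ge\sqrt\mu\,\bigl(\sqrt n-\sqrt2\,t\kappa_t\bigr).
\]

\subsubsection{Second step}
Write $(x_0,\ldots,x_{T-t})^\top=\Gamma^{1/2}g$ with $g$ standard Gaussian. Each
$x_k$ occurs at most $t$ times in $X$, so the linear map $g\mapsto X$ satisfies
$\|X\|_F\le\sqrt{tM}\,\|g\|_2$. Thus $\sigma_{\min}(X)$ is a Lipschitz function
of $g$, with constant $\sqrt{tM}=\sqrt\mu\sqrt{t\kappa_t}$. Gaussian
concentration completes the proof. \qed

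\subsection{Necessity of the corrections}

\begin{prop}\label{counter}
There are stationary AR(1) models and radii satisfying \eqref{hyp} with the
following properties.
\begin{enumerate}
\item[(a)] For any $t$ and $\nu$ and all large $T$, the probability
$\bP(\cE_{\beta_+})$ can be arbitrarily small, although \eqref{level} holds and
$\|\OK\|_*\le20\beta_+\sigma\sqrt t$.
\item[(b)] For any $t$ and $T$ and all small $\nu$, the probability
$\bP(\cE_{\beta_+})$ can be arbitrarily small, although \eqref{window} holds with
$\beta=\beta_+$.
\item[(c)] For $t=1$, any $\nu\ge4$ and all large $T$, one can have
$\beta_+=\beta_-=1$ and $\bP(\cE_1)<0.99<1-2\ee^{-\nu^2/2}$.
\end{enumerate}
\end{prop}

By (a), the statement of \cite{CWA} is false, and the constant $3$ in
\eqref{window} cannot be replaced by $20$. By (b), condition \eqref{level} cannot
be dropped. By (c), changing $\beta_+$ into $\beta_-$ does not repair the
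statement, and $\gamma$ in Theorem \ref{main}(ii) must depend on the model.

\begin{proof}
Take $A=K=a\in(0,1)$ and $B=1$. Then $x_{k+1}=ax_k+e_{k+1}$, $\bar A=0$, and
\[
\OK=(1,a,\ldots,a^{t-1})^\top(0,\ldots,0,a),\qquad W=\mathcal NE .
\]
In each case below, $\theta=1-\nu/\sqrt{t(n-1)}$ is positive, and so is
\[
\Lambda^*=\max_{\xi>0}\Lambda_{\beta_+}(\xi)
=\frac{\theta^2\sqrt{n-1}}{4C\beta_+}-\rho .
\]
Put $\delta=2\eta/\Lambda^*$ and suppose that $\delta<\|\OK\|_F$. On
$\cE_{\beta_+}$ we then have $\hat L\ne0$. The constraint in \eqref{prog} must be
active, since otherwise $\hat L$ could be shrunk. Consequently
\begin{equation}\label{shell}
\bigl|\eta-\|W\|_F\bigr|\le\|(\OK-\hat L)X\|_F\le\delta\|X\|_F
\qquad\text{on }\cE_{\beta_+}.
\end{equation}

\emph{Parts (a) and (b).} Fix $t,T,\nu$ and constants $\alpha,h>0$. Set
\[
a=\alpha\sigma^2\sqrt t,\qquad \eta=h\sigma\sqrt{t(n-1)},
\]
and let $\sigma\to0$. Then $\Sigma/\sigma^2\to I$, $\beta_+\sim\sigma$,
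$\rho=O(\sigma^{-1/2})$ and $\|\OK\|_*=\|\OK\|_F\sim a$. Hence
\[
\frac{\|\OK\|_*}{\beta_+\sigma\sqrt t}\to\alpha,\qquad
\frac{\delta}{\|\OK\|_F}\to\frac{8Ch}{\alpha\theta^2},\qquad \delta\to0 .
\]
Also $\|X\|_F/\sigma$ is bounded in $L^2$, and $W/\sigma$ converges in law to a
$t\times n$ Hankel matrix $G$ built from independent standard Gaussian
variables. The law of $\|G\|_F$ has no atom. Suppose that
\begin{equation}\label{choice}
8Ch<\alpha\theta^2\qquad\text{and}\qquad
\bP\bigl(\|G\|_F\ge h\sqrt{t(n-1)}\bigr)<\ee^{-\nu^2/2}.
\end{equation}
Then \eqref{hyp} and \eqref{shell} hold for small $\sigma$. Dividing
\eqref{shell} by $\sigma$, we obtain
\[
\limsup_{\sigma\to0}\bP(\cE_{\beta_+})
\le\bP\bigl(\|G\|_F=h\sqrt{t(n-1)}\bigr)=0 .
\]

It remains to satisfy \eqref{choice}, using $8C<19.5$. For (a), take
$\alpha=19.9$ and $h=1.01$. As $T\to\infty$, we have $\theta\to1$ and
$\|G\|_F^2/(tn)\to1$ in probability. So \eqref{choice} and \eqref{level} hold for
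large $T$. For (b), take $\alpha=2$ and $h=0.1$. The probability in
\eqref{choice} is less than one and does not depend on $\nu$, so \eqref{choice}
holds for small $\nu$.

\emph{Part (c).} Take $t=1$ and $\sigma^2=1-a^2$, so that $\Sigma=1$. Neither
$\Lambda^*$ nor the law of $W/\sigma=(e_1,\ldots,e_n)/\sigma$ depends on $a$.
Since $4C<10$ and $\rho=O(n^{-1/2})$, for all large $n$ we have
\[
\Lambda^*\ge\sqrt n/10,\qquad
\bP\bigl(\|W\|_F\ge2\sigma\sqrt n\bigr)\le\ee^{-\nu^2/2}.
\]
Fix such an $n$, set $\eta=4\sigma\sqrt n$, and let $a\to1$. Then \eqref{hyp}
holds, and eventually $\delta\le80\sigma<a=\|\OK\|_F$. By \eqref{shell}, on
$\cE_1$ either $\|W\|_F\ge2\sigma\sqrt n$ or $\|X\|_F\ge\sqrt n/40$. Now $X$
converges in law to $(g,\ldots,g)$, where $g$ is standard Gaussian. Thus
\[
\limsup_{a\to1}\bP(\cE_1)\le\ee^{-8}+\bP(|g|\ge1/40)<0.99 . \qedhere
\]
\end{proof}

\subsection{Some properties of the descent cone}
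The argument of \cite{CWA} passes through the infimum of $\|DX\|_F/\|D\|_F$ over
the nonzero descent directions $D$ of the nuclear norm at $\OK$. Two remarks
explain why we have avoided this quantity. Assume that $\OK\ne0$.

First, the infimum equals $\sigma_{\min}(X)$, so the cone brings no gain. It is
clearly at least $\sigma_{\min}(X)$. Conversely, let $v$ be a unit vector with
$\OK v\ne0$. Then $D=-\OK vv^\top$ is a descent direction, because
$\|\OK(I-vv^\top)\|_*\le\|\OK\|_*$, and $\|DX\|_F/\|D\|_F=\|X^\top v\|_2$. Such
vectors $v$ are dense in the unit sphere.

Second, the intermediate claim of \cite{CWA}, that this infimum is at least
$\Lambda_{\beta_+}(\xi)$ with probability $1-\ee^{-\nu^2/2}$, fails for every
long enough window. Take $\nu=\frac12\sqrt{t(n-1)}$. Since $\beta_+\le\sqrt M$
and $16C<40$, we have $\max_\xi\Lambda_{\beta_+}(\xi)>\sqrt{n/M}/40$ for large
$n$. On the other hand, by \eqref{spec},
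\[
\sigma_{\min}(X)\le\|(x_0,\ldots,x_{n-1})\|_2\le\sqrt M\,\|g\|_2
\]
for a standard Gaussian vector $g\in\mathbb R^n$. So
$\sigma_{\min}(X)\le\sqrt{n/M}/40$ with probability at least $r^n$, where
$r=\bP(|g_1|\le1/(40M))$ does not depend on $t$. If $t>8\log(1/r)$ and $n$ is
large, this probability exceeds $\ee^{-\nu^2/2}=\ee^{-t(n-1)/8}$.

\end{document}
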